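# Understanding the Embedding-Dimension Generalization Bound from Rounding and Scalar Concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu et al. (2026) bound the generalization gap of a fixed network through the intrinsic dimension of its embeddings and the sensitivity of the layers above them. Their theorem asserts a Wasserstein convergence rate, which is imported from Weed and Bach (2019), and a risk bound, which is deduced from that rate. We give short, independent proofs of both: (i) the rate follows by iterating one inequality for rounding a measure to a finite set, and (ii) the risk bound follows from the deviation of a single scalar average. The only tools are Kantorovich–Rubinstein duality, Hoeffding's inequality and the weak law of large numbers. Under the normalization used in the original proof, the risk bound holds at every sample size, even with its dimension term and its dependence on the number of layers removed.

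## 1 Introduction

The embeddings of a trained network often have much lower intrinsic dimension than the layers that contain them, and this dimension correlates with test performance (Ansuini et al., 2019). Yu et al. (2026) proposed an explanation based on optimal transport. Suppose the embedding distribution at layer $k$ has upper Wasserstein dimension $d_k$. Their main theorem states that the empirical embedding distribution converges at rate $n^{-1/(d_k+\epsilon)}$, and that with high probability

$$
R(F)-\hat R_n(F)\;\le\;\bar L_kC_k\,n^{-1/(d_k+\epsilon)}+\text{label-noise term}+\text{concentration terms}.
$$

Here $\bar L_k$ measures the sensitivity of the loss to the embedding.

The existing proof has two stages. The first, due to Weed and Bach (2019), constructs nested partitions adapted to a sequence of high-probability sets, builds a coupling along them, and accounts for exceptional mass at each scale. The second splits the risk into three gaps, differentiates a surrogate loss, and bounds one gap by a Wasserstein distance. It then combines McDiarmid's and Hoeffding's inequalities in a union bound over layers.

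We simplify both stages. For the rate, we use the fact that rounding two measures by the same map costs nothing on the mass they share. We discard one exceptional set and then round to coarser and coarser nets until a single point remains. For the risk, we use the fact that the predictor is fixed and the best layer does not depend on the sample. Only one average of independent real variables needs to be controlled.

We make three contributions:

1. We prove the Wasserstein rate directly from the definition of $d_k$, with an explicit constant and without constructing partitions or couplings.
2. We prove the risk bound, with its stated constants, without optimal transport or a union bound.
3. We show that under the normalization of the original proof, the same argument gives a stronger bound for all sample sizes and confidence levels.

## 2 Related Works

**Generalization Bounds for Fixed Predictors.** Applying scalar concentration to held-out losses is classical (Hoeffding, 1963; see Langford, 2005, on test-set bounds). Our risk argument is of this kind. What we add is a one-sided comparison that recovers the constants of Yu et al. (2026). The surrogate loss in that comparison is theirs.

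**Representation-Based Bounds.** Chuang et al. (2021) obtain margin bounds from transport distances between samples of learned features. Yu et al. (2026) use transport in embedding space for a single fixed network. We know of no other proof of their theorem.

**Wasserstein Convergence of Empirical Measures.** The $\mathcal W_1$ rate goes back to Dudley (1969), whose argument uses duality and merges the cells of fine covers into coarser ones. Boissard and Le Gouic (2014) and Weed and Bach (2019) treat all $\mathcal W_p$ using nested partitions and couplings. The multiscale strategy, the range of scales and the multinomial estimate that we use come from this line of work, and our proof of the rate is a streamlining of Dudley's approach. Part (i) of our rounding lemma also follows from Lemmas 2.4 and 2.7 of Boedihardjo (2025). Cancelling common mass from fine to coarse scales likewise underlies a coupling of Zighem (2026) in $\mathbb R^d$. Our simplification is to run the recursion on the expected distance itself. The nets then need no compatibility with one another, and there are no cells to track.

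## 3 Preliminaries

This section fixes the notation and the hypotheses. Proofs are given in Appendix A.

### 3.1 Measures and Wasserstein Distance

Embedding spaces are finite-dimensional and carry the $\ell_1$ metric. We write $\pi_\#\mu$ for the image of a measure $\mu$ under a map $\pi$, and $\hat\mu_n$ for the empirical measure of $n$ independent draws from $\mu$.

**Definition 3.1 (Wasserstein distance).** For probability measures $\alpha,\beta$ of bounded support, $\mathcal W_1(\alpha,\beta)$ is the infimum of $\mathbb E\|Z-Z'\|_1$ over all couplings with $Z\sim\alpha$ and $Z'\sim\beta$.

**Definition 3.2 (Upper Wasserstein dimension).** Let $\mathcal N_t(\mu,\tau)$ be the least number of sets of diameter at most $t$ needed to cover some Borel set of $\mu$-measure at least $1-\tau$. Following Weed and Bach (2019), put

$$
d_1^*(\mu)=\inf\Big\{s>2:\ \limsup_{t\to0}\frac{\log\mathcal N_t(\mu,t^{s/(s-2)})}{-\log t}\le s\Big\}.
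$$

**Remark.** By definition $d_1^*(\mu)\ge2$. It is finite when $\mu$ has bounded support in $\mathbb R^m$, because then $\mathcal N_t(\mu,0)=O(t^{-m})$.

### 3.2 Network Decomposition and Risk

Let $(X,Y)$ be an input–label pair with $Y\in\mathbb R^C$, and let $F$ be a fixed predictor with values in $\mathbb R^C$.

**Definition 3.3 (Embeddings).** For $0\le k\le L$, write $F=F_k\circ F_{\le k}$, with encoder $F_{\le k}$ and tail map $F_k$. The embedding $Z_k=F_{\le k}(X)$ has law $\mu_k$. The Bayes predictor of $Y$ from $Z_k$, which minimizes the conditional expected loss, is denoted $F_k^*$.

**Definition 3.4 (Risks).** For a loss $\ell$ and independent copies $(X_i,Y_i)_{i\le n}$ of $(X,Y)$, set

$$
R(F)=\mathbb E\,\ell(F(X),Y),\qquad \hat R_n(F)=\frac1n\sum_{i=1}^n\ell(F(X_i),Y_i).
$$

The empirical measure of the points $F_{\le k}(X_i)$ is $\hat\mu_{k,n}$.

### 3.3 Standing Assumptions

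**Assumption 3.5 (Measurable, bounded embeddings).** Each $F_{\le k}$ is measurable, and $\operatorname{supp}\mu_k$ has $\ell_1$-diameter $D_k<\infty$.

**Assumption 3.6 (Lipschitz maps).** On $\operatorname{supp}\mu_k$, the maps $F_k$ and $F_k^*$ are Lipschitz with constants $L_k(F)$ and $L_k(F^*)$. These constants may be taken either in the Euclidean norms or in the $\ell_1$ norms of the domain and range.

**Assumption 3.7 (Lipschitz loss).** For all $p,p',y,y'\in\mathbb R^C$,

$$
|\ell(p,y)-\ell(p',y')|\le M_F\|p-p'\|_1+M_{F^*}\|y-y'\|_1 .
$$

**Remark.** These follow from the hypotheses of Yu et al. (2026). In particular, their $\ell_\infty$ bounds on the gradients of $\ell$ give Assumption 3.7. We do not need their further assumption that the Bayes predictor has bounded loss.

Define the sensitivity and the surrogate loss by

$$
\bar L_k=L_k(F)M_F+L_k(F^*)M_{F^*},\qquad g_k(z)=\ell\big(F_k(z),F_k^*(z)\big).
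$$

**Definition 3.8 (Normalized setting).** The setting is *normalized* if, for every $k$, the function $g_k$ is $\bar L_k$-Lipschitz in $\ell_1$ on $\operatorname{supp}\mu_k$, and $\|Y-F_k^*(Z_k)\|_1\le2$ almost surely.

**Remark.** The original proof uses both properties, although its theorem does not list them. The first is automatic for $\ell_1$ Lipschitz constants, whereas the Euclidean constants of the original assumptions can lose a factor $\sqrt C$. The second holds when labels and Bayes predictions are probability vectors. We prove the theorem both with and without this normalization.

## 4 Main Theoretical Results

### 4.1 The dimension-dependent bound

Parts (a) and (b) below give Theorem 4.1 of Yu et al. (2026) as stated. Part (c) strengthens the risk bound in the setting of their proof.

**Theorem 4.1.** *Let Assumptions 3.5–3.7 hold, and fix $\delta\in(0,1)$ and $\epsilon>0$. Write $d_k=d_1^*(\mu_k)$ and $\lambda=\log\frac{2(L+1)}{\delta}$.*

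*(a) For each $k$ there is a constant $C_k>0$, independent of $\delta$, such that for all sufficiently large $n$,*

$$
\mathbb E\,\mathcal W_1(\mu_k,\hat\mu_{k,n})\le C_k\,n^{-1/(d_k+\epsilon)}.
$$

*(b) Let $C_0,\dots,C_L$ be any positive constants, for instance those of (a). For all sufficiently large $n$, with probability at least $1-\delta$,*

$$
\begin{aligned}
R(F)\le\hat R_n(F)+\min_{0\le k\le L}\Big\{&\bar L_k\Big(C_k\,n^{-1/(d_k+\epsilon)}+D_k\sqrt{\tfrac{\lambda}{2n}}\Big)\\
&+M_{F^*}\Big(2\,\mathbb E\|Y-F_k^*(Z_k)\|_1+\sqrt{\tfrac{2\lambda}{n}}\Big)\Big\}.
\end{aligned}
\tag{1}
$$

*(c) In the normalized setting, (1) holds with probability at least $1-\delta$ for every $n\ge1$, even with all $C_k=0$ and with $\log(1/\delta)$ in place of $\lambda$.*

**Remarks.**

- **Explicit constant.** In (a) one may take $C_k=4+5D_k+2/(1-2^{1-(d_k+\epsilon)/2})$. The width of the layer does not appear.
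- **Independence of the two assertions.** The proofs of (b) and (c) do not use (a). The only property of the dimension used in (b) is $d_k\ge2$.
- **Order of quantifiers.** As in the original statement, $\delta$ is fixed before $n$ is taken large. Part (c) removes this dependence in the normalized setting. Without normalization it cannot be removed (Appendix A.4).

### 4.2 Final-layer simplification

At the last layer the tail map is the identity, so we may take $L_L(F)=1$. Choosing $k=L$ in (1) recovers the final-layer corollary of Yu et al. (2026). Part (c) gives a sharper form.

**Corollary 4.2.** *In the normalized setting, for every $n\ge1$, with probability at least $1-\delta$,*

$$
R(F)\le\hat R_n(F)+2M_{F^*}\mathbb E\|Y-F_L^*(Z_L)\|_1+\Big(\big(M_F+L_L(F^*)M_{F^*}\big)D_L+2M_{F^*}\Big)\sqrt{\tfrac{\log(1/\delta)}{2n}} .
$$

## 5 Discussion and Conclusion

The Wasserstein distance controls all Lipschitz functions of an embedding at once, and the dimension-dependent rate is the price of that uniformity. The risk of a fixed predictor involves one function, so it does not pay this price. Inequality (1) therefore cannot by itself account for the observed correlation between dimension and generalization. This does not bear on the validity of those observations.

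**Limitations.** Like the original theorem, Theorem 4.1 concerns a predictor chosen independently of the sample. If the tail map were fitted to that sample, a uniform estimate such as the Wasserstein one would again be needed. Our rounding argument uses duality for $\mathcal W_1$, the only case the theorem involves. It does not reprove the results of Weed and Bach (2019) for $p>1$.

**Conclusion.** The full theorem, including its convergence rate, follows from one rounding inequality and one scalar comparison.

## Impact Statement

This paper simplifies a mathematical argument and introduces no models or data. It may help readers judge what embedding-based bounds certify.

## Appendix A: Supplement of Theoretical Results

**Roadmap.** Section A.1 states the three textbook facts we use. Section A.2 proves Theorem 4.1(a), and Section A.3 proves (b) and (c). Section A.4 gives an example that is not part of the proof.

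### A.1 Preliminaries: Standard Tools

- **Kantorovich–Rubinstein duality** (Villani, 2009). For probability measures $\alpha,\beta$ on a compact metric space, $\mathcal W_1(\alpha,\beta)=\sup_f\int f\,d(\alpha-\beta)$, where $f$ ranges over the 1-Lipschitz functions.
- **Hoeffding's inequality** (Hoeffding, 1963). Let $H_1,\dots,H_n$ be independent copies of a variable $H$ that lies almost surely in an interval of length $b$. With probability at least $1-\delta$, we have $\mathbb EH-\frac1n\sum_iH_i\le b\sqrt{\log(1/\delta)/(2n)}$.
- **Weak law of large numbers.** Averages of i.i.d. integrable variables converge in probability to their mean.

### A.2 Wasserstein Convergence by Rounding

Fix a layer and drop its index. Thus $\mu$ has compact support $K$ of diameter $D$. For a probability measure $\nu$ on $K$, write

$$
w(\nu)=\mathbb E\,\mathcal W_1(\nu,\hat\nu_n).
$$

**Lemma A.1 (Rounding).** *Let $\pi:K\to K$ be a Borel map.*

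*(i) We have $w(\nu)\le w(\pi_\#\nu)+2\int\|z-\pi(z)\|_1\,d\nu$.*

*(ii) If $\nu$ is carried by a finite set $T$, and $\pi$ moves each point of $T$ by at most $h$, then $w(\nu)\le w(\pi_\#\nu)+h\sqrt{|T|/n}$.*

*Proof.* Split each 1-Lipschitz function as $f=f\circ\pi+(f-f\circ\pi)$. Duality gives

$$
\mathcal W_1(\nu,\hat\nu_n)\le\mathcal W_1(\pi_\#\nu,\pi_\#\hat\nu_n)+\int\|z-\pi(z)\|_1\,d|\nu-\hat\nu_n|.
$$

Take expectations. The first term on the right becomes $w(\pi_\#\nu)$, since $\pi_\#\hat\nu_n$ is an empirical measure of $\pi_\#\nu$. For (i), use $|\nu-\hat\nu_n|\le\nu+\hat\nu_n$. For (ii), note that $\hat\nu_n(\{z\})$ has mean $\nu(\{z\})$ and variance at most $\nu(\{z\})/n$. By Cauchy–Schwarz,

$$
\sum_{z\in T}\mathbb E\big|\nu(\{z\})-\hat\nu_n(\{z\})\big|\le\sum_{z\in T}\sqrt{\nu(\{z\})/n}\le\sqrt{|T|/n}.\qquad\square
$$

**Proof of Theorem 4.1(a).** Put $s=d_1^*(\mu)+\epsilon>2$ and $a=s/(s-2)>1$. Some $\sigma\in(2,s)$ belongs to the set in Definition 3.2. Since $\sigma<s$ and $\sigma/(\sigma-2)>a$, for all small $t$ we have

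$$
\mathcal N_t(\mu,t^a)\le\mathcal N_t(\mu,t^{\sigma/(\sigma-2)})\le t^{-s}.\tag{2}
$$

**Step 1: Nets in one good set.** Let $r=n^{-1/s}$ and $t_j=2^{-j}r^{1/a}$. Take $n$ so large that $r<1/2$ and (2) holds for all $t\le t_0$. Since $t_0\ge r$, there is an integer $J\ge0$ with $r\le t_J<2r$.

For $0\le j\le J$, (2) gives a Borel set $S_j$ of measure at least $1-t_j^a$ that is covered by at most $t_j^{-s}$ sets of diameter at most $t_j$. Put $G=K\cap S_0\cap\dots\cap S_J$. Then

$$
\mu(K\setminus G)\le\sum_{j\ge0}2^{-ja}r\le2r<1 .
$$

Form $T_j\subseteq G$ by choosing a point of $G$ in each member of the $j$-th cover that meets $G$. Every point of $G$ is within $t_j$ of $T_j$. As $n=r^{-s}$, we also have

$$
\sqrt{|T_j|/n}\le(r/t_j)^{s/2}.
$$

**Step 2: Successive rounding.** Round $\mu$ to $T_J$, round the result to $T_{J-1}$, and continue down to $T_0$. Each rounding sends a point to a nearest point of the net, with ties broken in a fixed order. Let $\nu_j$ be the measure obtained on $T_j$.

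The first rounding moves points of $G$ by at most $2r$ and all other points by at most $D$. By Lemma A.1(i),

$$
w(\mu)\le w(\nu_J)+4r+4Dr.
$$

For $1\le j\le J$, the points of $T_j$ lie in $G$, so rounding them to $T_{j-1}$ moves them by at most $t_{j-1}=2t_j$. By Lemma A.1(ii),

$$
w(\nu_j)\le w(\nu_{j-1})+2t_j(r/t_j)^{s/2}=w(\nu_{j-1})+2r\,(r/t_j)^{s/2-1}.
$$

Finally, send all of $T_0$ to one point of $K$. A point mass has $w=0$, and $r/t_0=r^{2/s}$. By Lemma A.1(ii) again,

$$
w(\nu_0)\le D(r/t_0)^{s/2}=Dr.
$$

Adding these inequalities and using $r/t_j\le2^{-(J-j)}$ gives

$$
w(\mu)\le\Big(4+5D+\frac{2}{1-2^{1-s/2}}\Big)\,n^{-1/s}.\qquad\square
$$

### A.3 The Risk Bound by Scalar Concentration

The expression in braces in (1) is deterministic. It therefore suffices to prove the bound for each layer separately, with probability $1-\delta$, and then apply it to a minimizing layer. In (b), we take $n$ beyond the largest of the $L+1$ thresholds.

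Fix $k$ and set

$$
V=M_{F^*}\|Y-F_k^*(Z_k)\|_1,\qquad H=g_k(Z_k)-V.
$$

If $\mathbb EV=\infty$, the bound for this layer is vacuous, so assume $\mathbb EV<\infty$. Recall that $\|\cdot\|_2\le\|\cdot\|_1$, and that $\|\cdot\|_1\le\sqrt C\,\|\cdot\|_2$ on $\mathbb R^C$. Hence, by Assumptions 3.5–3.7, $g_k(Z_k)$ lies almost surely in an interval of length $\sqrt C\,\bar L_kD_k$.

Assumption 3.7 also gives $H\le\ell(F(X),Y)\le H+2V$. In particular, the loss is integrable. Let $H_i$ be the value of $H$ at $(X_i,Y_i)$. Using the upper bound for the population and the lower bound for the sample, we obtain

$$
R(F)-\hat R_n(F)\le2\,\mathbb EV+\Big(\mathbb EH-\frac1n\sum_{i=1}^nH_i\Big).\tag{3}
$$

**Proof of Theorem 4.1(c).** In the normalized setting, $g_k(Z_k)$ lies in an interval of length $\bar L_kD_k$, and $0\le V\le2M_{F^*}$. So $H$ lies in an interval of length $\bar L_kD_k+2M_{F^*}$. By (3) and Hoeffding's inequality, with probability at least $1-\delta$,

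$$
R(F)-\hat R_n(F)\le2\,\mathbb EV+(\bar L_kD_k+2M_{F^*})\sqrt{\tfrac{\log(1/\delta)}{2n}}.
$$

The right side is the expression in braces in (1), with $C_k=0$ and $\log(1/\delta)$ in place of $\lambda$. $\square$

**Proof of Theorem 4.1(b).** If $\mathbb EV>0$, the weak law of large numbers gives $R(F)-\hat R_n(F)\le2\,\mathbb EV$ with probability at least $1-\delta$ for all large $n$.

If $\mathbb EV=0$, then $H=g_k(Z_k)$ almost surely. By (3) and Hoeffding's inequality, with probability at least $1-\delta$,

$$
R(F)-\hat R_n(F)\le\sqrt C\,\bar L_kD_k\sqrt{\tfrac{\log(1/\delta)}{2n}}\le\bar L_kC_k\,n^{-1/(d_k+\epsilon)}.
$$

The last inequality holds for all large $n$ because $d_k+\epsilon>2$.

In either case the gap is at most one of the nonnegative terms in braces in (1). $\square$

### A.4 Dependence on the Confidence Level

Without normalization, the constants $C_k$ and the threshold for $n$ in (b) cannot all be independent of $\delta$.

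Take $C=1$, a constant input, $F\equiv24$ and $\ell(p,y)=\sqrt{1+(p-y)^2}$. Let $Y=24$ with probability $1/4$ and $Y=0$ otherwise. All the assumptions of Yu et al. (2026) hold, with $D_k=0$ and $M_F=M_{F^*}=1$. The convex function $p\mapsto\mathbb E\,\ell(p,Y)$ has negative derivative at $0$ and positive derivative at $1$. Thus the Bayes prediction lies in $[0,1]$, and $\mathbb E|Y-F_k^*(Z_k)|\le7$.

With probability $4^{-n}$ every sampled label equals $24$, and then $R(F)-\hat R_n(F)\ge18-1=17$. For $\delta=4^{-n}/2$ and fixed $C_k$, however, the minimum in (1) is at most $14+\sqrt{2\log4}+o(1)$, which is below $16$ for large $n$. So (1) fails with probability greater than $\delta$.
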